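# Principal Curves Without Model Bias

Claude

*Autonomous unpublished manuscript*

Points are drawn from a smooth curve and perturbed by spherically symmetric noise. The curve is *unbiased* if it is a principal curve of the resulting distribution. Lines are unbiased and circles are not. This article asks whether a bent curve can ever be exactly unbiased, and finds that the answer changes at a sharp threshold. If the noise is bounded by the reach of the curve, the mean bias is at least half the noise variance times an average of the curvature. This holds in every dimension and for every sampling distribution, with no remainder term and with the best constant. If the noise may exceed the reach by any margin, however small, the conclusion fails. For Gaussian noise, and for every smooth spherical noise density with compact support, there are closed plane curves whose bias is identically zero. Their sampling densities are as close to uniform as desired, and as the noise level decreases they approximate any compact connected set in the plane.

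KEY WORDS: Curvature; Errors in variables; Model bias; Reach; Self-consistency.

## 1. INTRODUCTION

Suppose that we pick a point at random on a curve $f$ and observe it with error:

$$X=f(\lambda)+\varepsilon. \tag{1}$$

The error is independent of $\lambda$ and favors no direction. We project each observation to its closest point on $f$, and average the observations that arrive at the same place. If the averages reproduce $f$, then $f$ is a principal curve of $X$ in the sense of Hastie and Stuetzle (1989).

A straight line passes this test. For a uniformly sampled circle of radius $R$, with Gaussian errors of variance $\sigma^2$, the averages form a circle of radius about $R+\sigma^2/(2R)$. Hastie and Stuetzle (1989, sec. 6) called the discrepancy *model bias*, and concluded that a generating curve with curvature is in general not a principal curve.

Are there exceptions? The bias at one point depends on the entire curve and on how heavily each part is sampled, so there is room for cancellation. An expansion in small $\sigma$, with the curve and the sampling distribution held fixed, cannot tell whether the cancellation is ever complete. We obtain two answers.

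1. If the noise is bounded by the reach of the curve, an unbiased curve is straight wherever it is sampled. Indeed, the approximation $\sigma^2/(2R)$ extends to an exact lower bound for all such curves (Proposition 1).
2. Past this threshold there are closed curves with no bias at all. For Gaussian noise they exist even if the reach is required to be an arbitrarily large multiple of $\sigma$ (Proposition 4).

## 2. THE MODEL BIAS OF A GENERATING CURVE

### 2.1 Curves and Their Reach

A curve is a one-to-one, unit-speed $C^2$ map $f$ into $\mathbf R^p$, $p\ge2$. It is either closed, or defined on the whole line with finite length in each ball. The projection index $\lambda_f(x)$ is the parameter of the point on $f$ closest to $x$. It is unique for almost every $x$, because the distance to a closed set is differentiable almost everywhere.

The *reach* $\tau$ is the largest number such that all points at distance less than $\tau$ from the curve have a unique closest point. If $b$ is the component of $f(t)-f(s)$ orthogonal to $f'(s)$, then

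$$\|b\|\le \|f(t)-f(s)\|^2/(2\tau) \tag{2}$$

(Federer 1959, theorem 4.18). In particular, $\|f''\|\le1/\tau$.

### 2.2 The Noise

The error $\varepsilon$ has a spherically symmetric density $k$. Its *radius* $\rho\le\infty$ is the essential supremum of $\|\varepsilon\|$. Let $Z$ be one coordinate of $\varepsilon$, with density $g$ and finite variance $\sigma^2$. For $c\ge0$ put

$$G(c)=\Pr(Z>c),\qquad \Psi(c)=E(Z-c)_+,$$

$$Q(c)=cG(c)+\Psi(c)=E(Z;\,Z>c),\qquad P(c)=cG(c)-\Psi(c).$$

Then $\Psi(c)>0$ exactly when $c<\rho$, and

$$\int_{-\infty}^\infty\Psi(|z|)\,dz=\sigma^2/2,\qquad \int_{-\infty}^\infty Q(|z|)\,dz=\sigma^2. \tag{3}$$

### 2.3 Definition of Unbiased Curves

*Definition 1.* The *bias* in model (1) is $\beta(s)=E(X-f(s)\mid\lambda_f(X)=s)$, and the *mean bias* is $M=E\|\beta(\lambda_f(X))\|$. The curve is *unbiased* if $M=0$, that is, if it is self-consistent for $X$.

## 3. CONNECTIONS BETWEEN BIAS AND CURVATURE

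Let $U$ be independent of $\lambda$, with density $2\Psi(|z|)/\sigma^2$.

*Proposition 1.* Suppose that $\rho$ is finite and $\rho\le\tau$. For every distribution of $\lambda$,

$$M\ \ge\ \frac{\sigma^2}{2}\,E\|f''(\lambda+U)\|. \tag{4}$$

The curve is unbiased iff $f''$ vanishes at every parameter value whose distance from the support of $\lambda$ is less than $\rho$.

The proof is in the Appendix. The constant cannot be improved, since a uniformly sampled circle in the plane has $M=E\|X\|-R\sim\sigma^2/(2R)$ as $R\to\infty$.

Two restrictions survive when the noise is unbounded.

*Proposition 2.* If $f$ is closed and $\lambda$ has a density bounded below by $w_0$, then

$$M\ge\pi w_0\,E(Z^2;\ \|\varepsilon\|<\tau)-E(\|\varepsilon\|;\ \|\varepsilon\|\ge\tau).$$

*Proof.* $M$ is the total variation of the vector measure $I\mapsto E(X-f(\lambda_f(X));\ \lambda_f(X)\in I)$. Split this measure according to whether $\|\varepsilon\|<\tau$. For the first part, apply (4) to the conditional noise distribution and use Fenchel's inequality $\int\|f''\|\ge2\pi$. For the second, use $\|X-f(\lambda_f(X))\|\le\|\varepsilon\|$. ∎

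*Proposition 3.* A closed convex curve in $\mathbf R^2$ is never unbiased for Gaussian noise.

*Proof.* Let $d$ be the signed distance to the curve, positive outside, and let $n$ be the outer normal. Self-consistency would give $Ed(X)=E\langle\beta(\lambda_f(X)),n(\lambda_f(X))\rangle=0$. But $d$ is convex, so $d(f(\lambda)+\varepsilon)\ge\langle\varepsilon,n(\lambda)\rangle$. The inequality is strict with positive probability, because $d$ is not affine. Hence $Ed(X)>0$. ∎

Thus an unbiased closed plane curve for Gaussian noise cannot be convex. If it is sampled almost uniformly and $\tau/\sigma$ is large, it must also be extremely long relative to $\sigma$.

## 4. A CONSTRUCTION OF UNBIASED CURVES

In this section $\varepsilon$ has coordinates of variance 1, and the noise level appears as a factor.

*Proposition 4.* Let $\varepsilon$ be standard Gaussian, or have a spherically symmetric $C^\infty$ density with compact support. Let $\rho$ be its radius. Fix $r_0<\rho$, $\delta>0$, and a nonempty compact connected set $\Sigma\subset\mathbf R^2\subseteq\mathbf R^p$. For every sufficiently small $\sigma$ there are a simple closed plane curve $f$ and a positive continuous density for $\lambda$ such that:

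(a) $f$ is exactly self-consistent for $X=f(\lambda)+\sigma\varepsilon$;

(b) the reach of $f$ exceeds $r_0\sigma$;

(c) the maximum of the density is less than $1+\delta$ times its minimum;

(d) the Hausdorff distance from $f$ to $\Sigma$ is less than $\delta$.

In the compactly supported case, the curve and the density are $C^\infty$. In the Gaussian case, the curve is $C^2$.

For each smooth compactly supported noise density, then, the threshold in Proposition 1 is sharp. Unbiased closed curves with a positive sampling density can have reach arbitrarily close to the radius of the noise, but cannot attain it.

We describe the two ingredients here and give the proof in the Appendix. We magnify the plane by $L=1/\sigma$, so that the noise is $\varepsilon$ itself.

### 4.1 Two Parallel Lines

Consider two parallel lines a distance $2c$ apart, sampled with constant intensities $w$ and $\tilde w$. The first line loses those of its observations that cross the midline, and receives some from the second. The total residual per unit length on the first line, measured toward the second, is

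$$-w\int_c^\infty vg(v)\,dv+\tilde w\int_{-\infty}^c v\,g(2c-v)\,dv=\tilde wP(c)-wQ(c). \tag{5}$$

Per unit of mass, the lines are pulled toward each other by $qP-Q$ and $q^{-1}P-Q$, where $q=\tilde w/w$. Since $P<Q$ for $c<\rho$, no constant $q$ makes both pulls vanish.

Now let $q$ oscillate along the lines. The averages of $q$ and $q^{-1}$ can be any two positive numbers whose product exceeds 1. The two average pulls can therefore be set independently near zero, with either sign. This suggests that two neighboring strands can steer each other, and we need a closed curve on which every strand has a neighbor.

### 4.2 A Closed Curve That Always Has a Neighbor

Choose a smooth simple arc, the *stem*, that is straight near its ends and within Hausdorff distance $\delta/2$ of $\Sigma$. To find one, join a fine net of $\Sigma$ by a polygonal tree near $\Sigma$, and go almost once around a thin neighborhood of the tree.

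A *flag* is a $C^\infty$ unit-speed path shaped like the letter P. It runs up the $y$ axis from the origin to $(0,2)$, turns clockwise through the open first quadrant, rejoins the axis at $(0,1)$, and runs down to the origin. It has no other self-contact.

Attach a small flag to the far end of the stem, with its axis continuing the stem. At the near end attach a small flag and its mirror image in the same way. Make the flags so small that they have diameter less than $\delta/4$ and stay clear of the rest of the figure. Magnify the figure by $L$, and fix $r>0$.

1. Replace the stem by ten parallel strands at offsets $(2i-11)r$, $i=1,\dots,10$.
2. Replace the far flag by its five outer parallels at distances $r,3r,\dots,9r$. These join strand $i$ to strand $11-i$.
3. At the near end, take coordinates in which strand $i$ arrives at $x=(2i-11)r$. Shift the flag lying in $x\ge0$ by $4r$, and take its outer parallels at distances $r,3r,5r$. These join strands 7 and 8, 6 and 9, and 5 and 10.
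4. Shift the mirror image by $-6r$, and take its outer parallels at distances $r,3r$. These join strands 2 and 3, and 1 and 4.

The strands are visited in the order

$$1,\ 10,\ 5,\ 6,\ 9,\ 2,\ 3,\ 8,\ 7,\ 4,\ 1,$$

so the result is a single closed curve $\Gamma$. The unbiased curve is a small normal perturbation of $\Gamma$.

## 5. DISCUSSION

The calculation for the circle is due to Hastie (1984) and Hastie and Stuetzle (1989). Tibshirani (1992) responded to model bias by changing the definition, using a mixture model under which the generating curve is principal. Delattre and Fischer (2019) recovered the generating curve with length-constrained curves as the noise tends to zero. Li and Yao (2026) identified mean curvature as the leading bias of a related local-mean estimator, under uniform sampling and small Gaussian noise. We know of no earlier result deciding whether the model bias can vanish exactly at a positive noise level.

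The work closest in method is that of Duchamp and Stuetzle (1996). They expressed self-consistency in the plane as an equation between curvature and transverse moments, and Beinert, Bërdëllima, Gräf, and Steidl (2021) developed it in $\mathbf R^p$. We use their normal coordinates. In those articles the density is given, whereas here it moves with the curve. Noise bounded by the reach is a standard assumption in filament estimation (Genovese, Perone-Pacifico, Verdinelli, and Wasserman 2012). The use of oscillation to meet a constraint on average is borrowed from constructions such as that of Nash (1954). The bundles of Section 4.2 follow the pattern of a train track (Penner and Harer 1992).

The present article adds two things.

- Within the reach, the link between bias and curvature is an exact inequality, and no sampling design can defeat it.
- Beyond the reach, the rare observations that project onto the wrong strand can cancel the bias everywhere. Thus Gaussian noise and its truncation at the reach give opposite answers, however little mass is truncated.

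Two questions remain open. We do not know whether an unbiased closed curve can have an exactly uniform sampling density. Also, Hastie and Stuetzle required principal curves to be $C^\infty$. Our examples meet that requirement for compactly supported noise, but for Gaussian noise we prove only $C^2$.

## APPENDIX: PROOFS OF PROPOSITIONS

### The Lower Bound

*Lemma 1.1.* Let $e$ be a unit vector, and let $b$ and $\kappa$ be orthogonal to $e$. For almost every real $a$,

$$\int_{v\perp e}v\,(1-\langle\kappa,v\rangle)\,k(v-b-ae)\,dv=(1-\langle\kappa,b\rangle)\,g(a)\,b-Q(|a|)\,\kappa .$$

*Proof.* By symmetry, the function $z\mapsto k(z-ae)$ on $e^\perp$ has mass $g(a)$, first moment 0, and second-moment matrix $g_2(a)I$ for some function $g_2$. After the substitution $v=b+z$, it remains to show that $g_2(a)=Q(|a|)$.

Let $\zeta$ be smooth with compact support. Rotating the first two coordinates of $\varepsilon$ leaves $E\varepsilon_2\zeta(\varepsilon_1)$ unchanged. Differentiation in the angle gives the Stein-type identity $E\varepsilon_2^2\zeta'(\varepsilon_1)=E\varepsilon_1\zeta(\varepsilon_1)$. Thus $g_2$ has distributional derivative $-ag(a)$, as does $Q(|a|)$. Both functions are integrable, so they agree. ∎

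Assume that $\rho\le\tau$, and fix $t$. Write $f(t)-f(s)=a(s)f'(s)+b(s)$, with $b(s)\perp f'(s)$. Differentiation in $s$ gives

$$a'=-1+\langle b,f''\rangle,\qquad(\|b\|^2)'=-2a\langle b,f''\rangle, \tag{A.1}$$

and (2) gives

$$(\rho-\|b\|)^2\ge\rho^2-a^2. \tag{A.2}$$

*Lemma 1.2.* The set $I_t=\{s:|a|<\rho,\ \|b\|<\rho\}$ is a single interval containing $(t-\rho,t+\rho)$. On it $a'<0$, and $a$ decreases from $\rho$ to $-\rho$.

*Proof.* The set is open and bounded, and $a'<0$ there because $\|f''\|\le1/\rho$. In particular, it is not the whole of a closed curve. At an endpoint of a component, either $|a|=\rho$ or $\|b\|=\rho$, and by (A.2) the second alternative implies the first. So $a$ runs from $\rho$ to $-\rho$ on each component. At its zero, (A.2) and $\|b\|<\rho$ force $b=0$, and hence $s=t$. The inclusion follows from $a^2+\|b\|^2\le(s-t)^2$. ∎

*Proof of Proposition 1.* By (2), $\lambda_f(f(s)+v)=s$ whenever $v\perp f'(s)$ and $\|v\|<\rho$. These normal coordinates cover $X$ almost surely, and their Jacobian is $1-\langle f'',v\rangle$.

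Given $\lambda=t$, the density of $X$ on the normal hyperplane at $s$ vanishes if $|a|>\rho$. Otherwise it is carried by the ball with center $b$ and radius $(\rho^2-a^2)^{1/2}$. By (A.2), this ball lies in $\{\|v\|\le\rho\}$ if $\|b\|<\rho$, and in $\{\|v\|\ge\rho\}$ if $\|b\|>\rho$. Each slice therefore contributes either entirely or not at all.

Let $\nu$ be the distribution of $\lambda$, and let $B(s)$ be $\beta(s)$ times the density of $\lambda_f(X)$. Lemma 1.1 and (A.1) yield

$$B(s)=\int 1_{I_t}(s)\,\big\{|a'|\,g(a)\,b-Q(|a|)\,f''(s)\big\}\,\nu(dt). \tag{A.3}$$

By (A.1), the derivative of $\|b\|$ is at most $|a|\,\|f''\|$ in absolute value. Integrate by parts on each side of $t$. Since $b(t)=0$ and $G(\rho)=0$, there are no boundary terms, and

$$\int_{I_t}\|b\|\,g(a)\,|a'|\,ds\le\int_{I_t}|a|\,G(|a|)\,\|f''\|\,ds .$$

For fixed $s$, the second term in (A.3) has the same direction for all $t$. The triangle inequality and the relation $Q(c)-cG(c)=\Psi(c)$ now give

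$$M=\int\|B\|\,ds\ge\int\!\!\int_{I_t}\Psi(|a|)\,\|f''(s)\|\,ds\,\nu(dt).$$

As $\Psi$ decreases and $|a|\le|s-t|$, this implies (4).

The density of $U$ is positive on $(-\rho,\rho)$, so the stated condition on $f''$ is necessary for $M=0$. Conversely, suppose that it holds. For $t$ in the support of $\nu$ we then have $I_t=(t-\rho,t+\rho)$, with $b=f''=0$ there. So (A.3) vanishes. ∎

### The Reference Curve and the Scales

It suffices to prove Proposition 4 for $p=2$. Projection onto a plane curve depends only on the first two coordinates, and given these, the remaining coordinates have mean 0. The two-dimensional marginal of $\varepsilon$ satisfies the same hypotheses, with the same radius.

Parameterize $\Gamma$ by arc length $s$, and let $N$ be its unit normal.

*Lemma 4.1.* Fix $r$, let $L\to\infty$ along any sequence, and for each $L$ move any one point of $\Gamma$ to the origin. Along a subsequence, $\Gamma$ converges smoothly on compact sets, with multiplicity one, to at most ten parallel lines. Any two of them are at least $2r$ apart, and each is exactly $2r$ from another.

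*Proof.* Before magnification, the chosen points converge along a subsequence to a point of the fixed figure. All branches of the figure through this point are tangent. After magnification, each branch either leaves every compact set or contributes a bundle of at least two lines with spacing $2r$.

Different bundles come together only along the axes of the flags. While the flags run on these axes, their parallels occupy the ten positions $(2i-11)r$. Where a flag leaves its axis, it moves into its own half-plane. By steps 2–4 of Section 4.2, this moves its bundle away from the other bundles present there. ∎

In particular, $\Gamma$ is simple for large $L$. Its length in any disc of radius $R\ge1$ is $O(R^2)$, with an absolute constant.

We choose $r$ close to $\rho$ (large, in the Gaussian case), and afterward choose $L$ large. In the compact case we require $1.9r>\rho$. Put

$$\psi=\Psi(r),\qquad \ell=\psi^{-.1},\qquad D=\psi^{-.2}.$$

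The symbols $O$ and $o$ refer to $r\uparrow\rho$, so that $\psi\to0$. We write $O^*(\psi^a)$ for a quantity that is $O(\psi^{a-\eta})$ for every $\eta>0$. For example, $r=O^*(1)$. A quantity that tends uniformly to 0 as $L\to\infty$ for fixed $r$ is called *negligible*, and may be assumed smaller than $\psi^{10}$. By Lemma 4.1, the deviation of $\Gamma$ from parallel lines in any disc of radius $1/\psi$ is negligible.

*Lemma 4.2.* For $\|x\|\ge r-\psi^{1/2}$, both $k(x)$ and $\nabla k(x)$ are $O^*(\psi)$. Uniformly for $r-\psi^{1/2}\le c<\rho$, we have $0<P(c)<Q(c)=O^*(\psi)$ and $\Psi(c)/P(c)=o(1)$.

*Proof.* In the Gaussian case, use $\log\psi\sim-r^2/2$ and $\Psi(c)\le G(c)/c$.

In the compact case, fix $n\ge2$ and put $\eta=\psi^{1/n}$. Rotate $x$ onto the positive first axis. The disc with center $x+(3\eta,0)$ and radius $\eta$ lies in $\{x_1\ge r+\eta\}$. By the definition of $\Psi$, the average of $k$ on this disc is $O(\psi\eta^{-3})$. There $k$ differs by $O(\eta^n)=O(\psi)$ from its Taylor polynomial of degree $n-1$ at $x$. Rescaling by $\eta$ and using the equivalence of norms on polynomials, we obtain

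$$|k(x)|+\eta\|\nabla k(x)\|=O(\psi\eta^{-3}).$$

Since $n$ is arbitrary, the first assertion follows. The others follow by integration and from $\Psi(c)\le(\rho-c)G(c)$. ∎

The points having $\Gamma(s)$ as a closest point form its *cell*, $\{\Gamma(s)+vN(s):-c_-(s)\le v\le c_+(s)\}$. By Lemma 4.1, $\min(c_+,c_-)-r$ is negligible.

Let $J$ be the set of cell endpoints $\Gamma(s)\pm c_\pm N(s)$ for which $Q(c_\pm)>\psi^3$. This condition implies $c_\pm<1.9r$. By Lemma 4.1 and the implicit function theorem, $J$ is locally an open subset of the smooth curves equidistant from adjacent strands. These curves deviate negligibly from midlines.

Each $j\in J$ has exactly two closest points on $\Gamma$, its *feet*, at a distance $c(j)$. The derivative of $c$ along $J$ is negligible. If $j=\Gamma(s)\pm c_\pm N(s)$, we denote its other foot by $\Gamma(s_\pm)$. No component of $J$ is a closed loop, since the two feet of any of its points would lie on opposite sides of the loop, whereas $\Gamma$ is connected and misses $J$.

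Finally, fix a smooth function $0\le\omega(c)\le1$ that equals 1 when $Q(c)\ge\psi^2$ and 0 when $Q(c)\le2\psi^3$.

### The Bias of a Perturbed Curve

Let $\mathcal U$ be the set of functions $u$ on the parameter circle that have a Lipschitz derivative and satisfy

$$\|u\|_\infty\le\psi^{1.05}D^2=\psi^{.65},\qquad\|u'\|_\infty\le\psi^{1.05}D=\psi^{.85},\qquad\|u''\|_\infty\le\psi^{.99}.$$

It is convex and compact in $C^1$. For $u\in\mathcal U$, let $f=\Gamma+uN$. This is a simple closed curve, for which we retain the parameter $s$. Let $n$ be its unit normal close to $N$, and let $d_\pm(s)$ be the extents of its cells. Its signed curvature $\kappa$ exists almost everywhere, and

$$\|f'\|=1+O(\psi),\qquad\kappa=u''+O(\psi^2).$$

For a positive weight $w$, define the unnormalized density $h(x)=\int k(x-f(t))w(t)\,dt$. Using $B$ now for a scalar, put

$$B(s)=\|f'(s)\|\int_{-d_-}^{d_+}v(1-\kappa v)\,h(f(s)+vn(s))\,dv .$$

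The map $(s,v)\mapsto f(s)+vn(s)$ is locally Lipschitz. On the cells its Jacobian is $\|f'\|(1-\kappa v)\ge0$, and almost every point belongs to exactly one cell. The area formula gives, for bounded $\zeta$,

$$\int\zeta B\,ds=\int\zeta(\lambda_f(x))\,\big\langle x-f(\lambda_f(x)),\,n(\lambda_f(x))\big\rangle\,h(x)\,dx. \tag{A.4}$$

Hence $f$ is unbiased for the sampling distribution proportional to $w(s)\,ds$ iff $B=0$ almost everywhere.

Define the operator $Au=u-\Psi(|\cdot|)*u$ on periodic functions. By (3), $\|A\|\le3/2$ and $\|A^{-1}\|\le2$ in the supremum norm. Put

$$F_\pm(s)=\omega(c_\pm)\left\{P(c_\pm)\frac{w(s_\pm)}{w(s)}-Q(c_\pm)\right\},$$

interpreted as 0 where $\omega(c_\pm)=0$.

*Lemma 4.3.* If $u\in\mathcal U$, $1/2\le w\le2$, and $w'=O(1/\ell)$, then uniformly almost everywhere

$$B/w=-Au''+F_+-F_-+O^*(\psi^{1.09}).$$

*Proof.* Fix $s$, and use tangent and normal coordinates at $f(s)$. In the disc of radius $10r$, every strand of $f$ is within $O^*(\psi^{.65})$, in $C^1$, of a horizontal line traversed at unit speed. The lines are spaced as in Lemma 4.1. Since $r\|\kappa\|_\infty=o(1)$, a point $f(s)+vn$ with $|v|\le2r$ has $f(s)$ as its closest point on the strand through $f(s)$. Comparison with the adjacent strands gives

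$$\min(d_\pm,2r)=\min(c_\pm,2r)+O^*(\psi^{.65}). \tag{A.5}$$

Regard $B(s)$ as a double integral in $v$ and $t$, and put $y=\|f(s)+vn-f(t)\|$. On the cell, $y\ge|v|$. Pairs with $y>1.9r$ contribute nothing in the compact case. In the Gaussian case they contribute $O(\psi^3)$, by the length bound following Lemma 4.1 and the inequality

$$e^{-y^2/2}\le e^{-1.6r^2}\,e^{-.02v^2}\,e^{-.02y^2}.$$

We may therefore truncate $d_\pm$ at $2r$, and keep only the strand through $f(s)$ and the adjacent strand on each side. Any further strand is at least $3r-o(1)$ from the truncated cell. Tails with $y>1.9r$ can be added to or removed from the integrals below at the same cost.

For the strand through $f(s)$, restrict $z=t-s$ to $|z|\le2r$. Write the integral over the cell as the integral over all $v$, minus those over $v>d_+$ and $v<-d_-$. By Lemma 1.1, the first of these is

$$\int\big\{(1-\kappa b)\,g(a)\,b-Q(|a|)\,\kappa\big\}\,w(t)\,dt,$$

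where the coordinates of $f(t)$ are

$$a=z+O^*(\psi),\qquad b=u(s+z)-u(s)-zu'(s)+O^*(\psi^2).$$

Here $b$ and $\kappa$ are $O^*(\psi^{.99})$, and $w(t)=w(s)+O^*(\psi^{.1})$. Taylor's formula with integral remainder gives

$$\int g(z)\{u(s+z)-u(s)-zu'(s)\}\,dz=\int\Psi(|z|)\,u''(s+z)\,dz .$$

By (3), the integral over all $v$ is thus $-w(s)Au''(s)+O^*(\psi^{1.09})$.

In the two subtracted integrals, and in the integrals for the adjacent strands, we have $y\ge r-O^*(\psi^{.65})$. So Lemma 4.2 bounds $k$ and $\nabla k$ by $O^*(\psi)$. Replace the strands by horizontal lines, $d_\pm$ by $c_\pm$, the Jacobian by 1, and the weight on each strand by its value at the corresponding foot. The error is $O^*(\psi(\psi^{.65}+1/\ell))=O^*(\psi^{1.1})$.

By (5), the result on side $\pm$ is $\pm\{w(s_\pm)P(c_\pm)-w(s)Q(c_\pm)\}$ if that cell endpoint is in $J$, and $O(\psi^3)$ otherwise. Inserting the factor $\omega$ changes it by $O(\psi^2)$. ∎

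### Choice of the Sampling Density

We choose the weight as a function of $u$, so that the average of $F_+-F_-$ is $Au/D^2$. The leading part of the equation $B=0$ then has an inverse whose norm does not depend on the length of the curve.

*Lemma 4.4.* To each $u\in\mathcal U$ one can assign a weight $w=1+o(1)$, with $w'=O(1/\ell)$, and a periodic $C^1$ function $V$, such that

$$F_+-F_-=Au/D^2+V'+O^*(\psi^{1.1}),\qquad V=O^*(\psi\ell),\qquad V'=O^*(\psi).$$

The map $u\mapsto w$ is continuous from $C^1$ to $C^0$, and $w$ is $C^\infty$ whenever $u$ is.

*Proof.* Put

$$S=\omega(c_+)\Psi(c_+)+\omega(c_-)\Psi(c_-),\qquad\xi=\frac{Au}{D^2S}.$$

The function $S$ is smooth, $S\ge\psi/2$, and $S'$ is negligible. Hence $|\xi|\le1$ and $|\xi'|\le1/D$.

We first prescribe the ratio of the weights across each gap. On each component of $J$, label the two sides first and second, and let $\theta$ be arc length divided by $\ell$. For a foot $\Gamma(s)$ of $j$, put $\xi_j(s)=\pm\xi(s)$ according as $j=\Gamma(s)\pm cN(s)$. If $s$ and $\tilde s$ are the parameters of the first and second feet, define

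$$m=1+(2+\xi_j(s))\frac{\Psi(c)}{P(c)},\qquad\tilde m=1+(2+\xi_j(\tilde s))\frac{\Psi(c)}{P(c)},$$

$$\alpha=\{1-(m\tilde m)^{-2}\}^{1/2},\qquad q=m(1+\alpha\cos\theta).$$

With the coefficients held fixed, the mean of $q$ over a period of $\theta$ is $m$. The mean of $1/q$ is $m^{-1}(1-\alpha^2)^{-1/2}=\tilde m$. Since $Q=P+2\Psi$,

$$Pm-Q=\Psi\,\xi_j(s),\qquad P\tilde m-Q=\Psi\,\xi_j(\tilde s). \tag{A.6}$$

By Lemma 4.2, $q=1+o(1)$. Because $\alpha^2$ is comparable to $\Psi/P$, the derivatives of $q$ with respect to $\xi_j(s)$ and $\xi_j(\tilde s)$ are bounded. Variation through $c$ is negligible on the support of $\omega$. Thus $\varphi=\omega(c)\log q$ has compact support in $J$, is $o(1)$, and has derivative $O(1/\ell)$ along $J$.

We next realize these ratios by a single weight. Take a smooth even function $\chi$, supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. Define

$$\log w(s)=\frac12\sum_{j=\Gamma(s)+vN(s)\in J}\pm\,\chi(v/\ell)\,\varphi(j).$$

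The sign is $+$ if the segment from $j$ to $\Gamma(s)$ leaves $J$ on its second side, and $-$ otherwise. There are at most nine nonzero terms. The crossings are perpendicular up to a negligible error, and depend smoothly on $s$. This gives the asserted size, derivative bound, continuity, and smoothness of $w$.

Compare the sums at the two feet of a point $j$. The two normal lines differ negligibly over the relevant range. The term for $j$ changes from $-\varphi(j)/2$ to $\varphi(j)/2$. Every other term keeps its sign, and its $|v|$ changes by at most $4r$. Therefore

$$\log w(\tilde s)-\log w(s)=\varphi(j)+O(r/\ell).$$

In $F_\pm$ we may thus replace $w(s_\pm)/w(s)$ by $q$ at a first foot and by $1/q$ at a second foot. The error is $O^*(\psi/\ell)$ where $\omega=1$, and $O(\psi^2)$ elsewhere. By (A.6),

$$F_\pm(s)=\pm\,\omega(c_\pm)\Psi(c_\pm)\,\xi(s)+H_\pm(s,\theta_\pm(s))+O^*(\psi^{1.1}).$$

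Here $\theta_\pm(s)$ is the phase at the cell endpoint, and $H_\pm(s,\theta)$ is $\omega P\,(q-m)$ or $\omega P\,(q^{-1}-\tilde m)$. The first terms contribute $S\xi=Au/D^2$ to $F_+-F_-$.

Each $H_\pm$ has mean zero in $\theta$, with $H_\pm=O^*(\psi)$ and $\partial_sH_\pm=O^*(\psi/D)$. Let $\hat H_\pm$ be its mean-zero primitive in $\theta$. It obeys the same bounds and vanishes where $\omega(c_\pm)=0$. Up to a negligible error, $\ell\theta_\pm'$ is a locally constant sign $e_\pm$. Set $V_\pm(s)=e_\pm\ell\,\hat H_\pm(s,\theta_\pm(s))$, extended by zero. Then

$$V_\pm'=H_\pm+O^*(\psi\ell/D)=H_\pm+O^*(\psi^{1.1}),$$

and $V=V_+-V_-$ has the required properties. ∎

### Existence of an Unbiased Curve

*Proof of Proposition 4.* With the weight of Lemma 4.4, Lemma 4.3 becomes

$$B/w=A(u/D^2-u'')+V'+W,\qquad W=O^*(\psi^{1.09}).$$

Convolution with $K(s)=(D/2)e^{-|s|/D}$ inverts $u\mapsto u/D^2-u''$ on periodic functions. Define

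$$Tu=u-K*A^{-1}(B/w)=-K*A^{-1}(V'+W).$$

The $L^1$ norms of $K$ and $K'$ are $D^2$ and $D$, and the measure $K''$ has total variation 2. Since $A^{-1}$ commutes with differentiation,

$$\begin{aligned}
\|Tu\|_\infty&\le2D\|V\|_\infty+2D^2\|W\|_\infty=D^2\,O^*(\psi^{1.09}),\\
\|(Tu)'\|_\infty&\le4\|V\|_\infty+2D\|W\|_\infty=D\,O^*(\psi^{1.09}),\\
\|(Tu)''\|_\infty&\le4\|V'+W\|_\infty=O^*(\psi).
\end{aligned}$$

So $T$ maps $\mathcal U$ into itself, once $r$ is close enough to $\rho$ and $L$ is large enough.

To check continuity, let $u_i\to u$ in $C^1$ within $\mathcal U$. The curves, normals, and weights converge uniformly. The densities $h_i$ converge pointwise, and have a common bound that decays rapidly at infinity. The projection indexes converge at every $x$ with a unique closest point on the limit curve. By (A.4) and dominated convergence, $\int\zeta B_i\to\int\zeta B$ for continuous $\zeta$.

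The $B_i$ are uniformly bounded, so $B_i/w_i\to B/w$ weak-star in $L^\infty$. The operator $K*A^{-1}$ is convolution with an integrable function. Hence $Tu_i\to Tu$ pointwise, and by compactness of $\mathcal U$ the convergence holds in $C^1$.

By Schauder's theorem, a continuous map of a compact convex subset of a Banach space into itself has a fixed point. At a fixed point of $T$ we have $B=0$. Shrinking the plane by $\sigma=1/L$ gives (a).

By (A.5), the reach before shrinking is at least $r-\psi^{1/2}$, which exceeds $r_0$ for $r$ close to $\rho$. This gives (b). The density in arc length is proportional to $w/\|f'\|=1+o(1)$, which gives (c). Now fix $r$. All sufficiently large $L$ are admissible, and the shrunken curve converges to the stem and flags as $L\to\infty$. This gives (d). It remains to prove smoothness.

### Smoothness of the Solution

We return to the magnified plane. Define the transverse moments

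$$\mu_i(s)=\int_{-d_-}^{d_+}v^i\,h(f(s)+vn(s))\,dv,\qquad i=1,2.$$

In the compact case, $h$ vanishes on the part of a cell where $|v|\ge\rho$. In the Gaussian case, $h\le C_\eta e^{-(1-\eta)v^2/2}$ on each cell, for every $\eta\in(0,1)$. Together with Lemma 4.2, this shows that $\mu_i=O(1)$ and that

$$(1+v^4)\,h(f(s)+vn(s))=O^*(\psi) \tag{A.7}$$

on the part of the cell where $|v|\ge r-\psi^{1/2}$. Also $\mu_2\ge1/2$, since the strand through $f(s)$ alone contributes $1+o(1)$. The equation $B=0$ says that $\kappa=\mu_1/\mu_2$ almost everywhere. We use this formula to define $\kappa$ everywhere.

For a bounded function $\zeta$, let $\operatorname{osc}\zeta=\lim_{\eta\downarrow0}\sup_{|s-s'|\le\eta}|\zeta(s)-\zeta(s')|$. By the definition of a cell,

$$\frac1{d_\pm(s)}=\max\left\{0,\ \sup_{t\ne s}\frac{\pm2\langle f(t)-f(s),n(s)\rangle}{\|f(t)-f(s)\|^2}\right\}.$$

The quotient is uniformly continuous on $|t-s|\ge\eta$. For $|t-s|<\eta$, it differs from a weighted average of $\pm\kappa$ between $s$ and $t$ by an amount that tends uniformly to 0 with $\eta$. Hence $\operatorname{osc}(1/d_\pm)\le\operatorname{osc}\kappa$.

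Compare $\mu_i(s)$ with $\mu_i(s')$. Over the common range of $v$, the difference tends uniformly to 0 with $|s-s'|$. By (A.7), the remaining ranges contribute at most $O^*(\psi)\sum_\pm|1/d_\pm(s)-1/d_\pm(s')|$. Therefore

$$\operatorname{osc}\kappa\le O^*(\psi)\operatorname{osc}\kappa .$$

We may assume that $r$ was chosen to make the factor less than 1. Then $\kappa$ and $1/d_\pm$ are continuous, and the curve is $C^2$.

In the compact case $h$ is $C^\infty$. Suppose that the curve is $C^m$ in arc length, with $m\ge2$. Near a point where $d_\pm>\rho$, we can replace $d_\pm$ by $\rho$ in the moments. Near a point where $d_\pm<2r$, it is the solution $v$ of

$$\operatorname{dist}(f(s)\pm vn(s),\ \text{adjacent strand})-v=0.$$

The derivative in $v$ is close to $-2$, so $d_\pm$ is $C^{m-1}$ by the implicit function theorem. These two cases cover all points, because $\rho<2r$. Thus $\mu_1$, $\mu_2$, and $\kappa$ are $C^{m-1}$, and the curve is $C^{m+1}$. By induction it is $C^\infty$. The same then holds for $u$ and, by Lemma 4.4, for the sampling density. ∎
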